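# Almost Solvability and Almost Exceptional Families for Uniformly Continuous Variational Inequalities in Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In infinite dimensions, the alternative "either a solution or an exceptional family of elements exists" has rested on compactness or monotonicity. We show that in certain classical spaces an approximate form of it needs neither. All maps are single-valued and uniformly continuous on bounded sets. A problem is called almost solvable if arbitrarily small constant perturbations of its map have solutions in a fixed bounded set. We prove that all variational inequalities with such maps on the order intervals of a Banach lattice $X$ are almost solvable if and only if $X^*$ is atomic. On the positive cone of $C_0(\Omega)$, every such complementarity problem is almost solvable or has almost exceptional families if and only if $\Omega$ is scattered. For quasimonotone maps both conclusions hold with no restriction on the lattice or on $\Omega$. The word "almost" cannot be deleted, even for constant maps.

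**Key Words.** Variational inequalities, complementarity problems, exceptional families of elements, Banach lattices, quasimonotone maps, Poincaré–Miranda theorem.

## 1 Introduction

A complementarity problem (CP) defined by a continuous map in $\mathbb R^n$ has a solution or an exceptional family of elements (Ref. 1). The appeal of this alternative is that it asks nothing of the map beyond continuity. Its extensions to infinite dimensions and to variational inequality problems (VIP) lose this feature, since they require complete continuity or generalized monotonicity. Bianchi, Hadjisavvas and Schaible (Ref. 2) pointed out how restrictive complete continuity is. They formulated the alternative in arbitrary normed spaces and reduced it to the solvability of truncated problems. To solve those problems, however, they still needed weakly compact truncations and one of the two kinds of assumptions on the map.

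Their framework raises a question: are there infinite-dimensional spaces in which no structural assumption on the map is needed? In Hilbert spaces the answer is negative, even for Lipschitz maps and approximate solutions. We show that, for uniformly continuous maps and approximate solutions, it is positive in $c_0$, in $c$, and for maps from $\ell_\infty$ to $\ell_1$. We determine exactly the Banach lattices in which this happens on all order intervals, and the spaces $C_0(\Omega)$ in which the corresponding alternative holds on the positive cone. For uniformly continuous quasimonotone maps on these sets, the same method removes the assumption of weak compactness.

Section 2 reviews earlier work. Section 3 contains the existence theorem and the two characterizations. In Section 4 we derive an existence result for CP and an infinite-dimensional Poincaré–Miranda theorem, and we test the assumptions on examples.

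## 2 Background

Let $X$ be a real Banach space, $K\subseteq X$ a nonempty closed convex set and $T:K\to X^*$ a single-valued map. We consider the problem

$$\text{find } x\in K \text{ such that } \langle T(x),y-x\rangle\ge 0\quad \forall y\in K. \tag{VIP}$$

Equivalently, $0\in T(x)+N_K(x)$, where $N_K(x)$ is the normal cone. If $K$ is a cone with dual cone $K^*$, this becomes

$$\text{find } x\in K \text{ such that } T(x)\in K^* \text{ and } \langle T(x),x\rangle=0. \tag{CP}$$

For $\hat x\in X$ put $r_0=\operatorname{dist}(\hat x,K)$ and $K_r=K\cap \bar B(\hat x,r)$. Let $L(x)$ be the set of nonzero normals at $x$ to the ball $\bar B(\hat x,\|x-\hat x\|)$. We recall the single-valued case of the definition and the main result of Ref. 2.

**Definition 2.1** A family $\{x_r\}_{r>r_0}\subseteq K$ is an exceptional family of elements for $T$ with respect to $\hat x$ if $\|x_r\|\to\infty$ as $r\to\infty$ and $0\in T(x_r)+L(x_r)+N_K(x_r)$ for all $r>r_0$.

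**Theorem 2.1** If VIP has a solution on each $K_r$, $r>r_0$, but none on $K$, then $T$ has an exceptional family of elements with respect to $\hat x$.

Ref. 2 applies this in two situations. In the first, the sets $K_r$ are weakly compact and $T$ is upper sign-continuous and quasimonotone, that is,
$$\langle T(x),y-x\rangle>0\ \Longrightarrow\ \langle T(y),y-x\rangle\ge0 .$$
Solvability on $K_r$ then comes from Ref. 3. In the second, $X$ is reflexive and $T$ is regularly completely continuous; in particular, it maps bounded sets to relatively compact sets. The latter assumption was weakened in Ref. 4, still on weakly compact sets. Ref. 5 treats order complementarity problems in ordered Banach spaces, for completely continuous fields.

There is a serious obstacle to removing such assumptions, found by Lin and Sternfeld (Ref. 6).

**Theorem 2.2** If $C$ is a noncompact closed convex subset of a Banach space, there is a Lipschitz map $f:C\to C$ with $\inf_{x\in C}\|x-f(x)\|>0$.

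In a Hilbert space, $T(x)=x-f(x)$ therefore defines a Lipschitz VIP without approximate solutions. In other spaces this formula does not define a map into $X^*$, and it turns out that VIP can behave better than the fixed point problem.

Without weak compactness, even monotonicity is not enough for approximate solvability, as an operator of Gossez on $\ell_1$ shows (Ref. 7 and Example 4.3). His theory of operators of dense type covers the continuous linear monotone operators on $C_0(\Omega)$ (Ref. 8), but not all maximal monotone operators on $c_0$ (Ref. 9).

Our proofs borrow from nonlinear Banach space theory. Lemma 3.2 adapts Kalton's interlacing argument (Ref. 10), and iterated limits are a classical means of extending nonlinear maps to the bidual (Ref. 11). Lemma 3.3 is a standard tensorized Poincaré inequality; for related smoothing of functions that are uniformly continuous in the supremum metric, see Ref. 12. Poincaré inequalities were recently combined with degree theory to show that $c_0$ fails Property (H) of Kasparov and Yu (Ref. 13; see also Ref. 14). Those results concern maps between finite-dimensional spheres. Our difficulty is a different one: the mass of $T(x)$ can escape every finite set of coordinates. We overcome it by combining concentration with Baire category.

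## 3 Main Results

We begin with the approximate notions used in the paper.

**Definition 3.1** VIP is *almost solvable* on $K$ if there are a bounded sequence $(x_n)$ in $K$ and $q_n\in T(x_n)+N_K(x_n)$ with $\|q_n\|\to0$.

Thus $x_n$ is an exact solution for the map $T-q_n$. The same term applies to CP.

**Definition 3.2** $T$ has *almost exceptional families* with respect to $\hat x$ if, for every choice of numbers $\varepsilon_r>0$, there is a family $\{x_r\}_{r>r_0}\subseteq K$ such that

(i) $\|x_r\|\to\infty$ as $r\to\infty$;

(ii) for each $r>r_0$ there are $y_r^*\in L(x_r)$ and $q_r\in T(x_r)+y_r^*+N_K(x_r)$ with $\|q_r\|\le\varepsilon_r\min\{1,\|y_r^*\|\}$.

The error is required to be small relative to the multiplier $y_r^*$ as well. With $\varepsilon_r=0$ we would recover Definition 2.1.

For bounded $K$ we use the gap function
$$g_K(x)=\sup_{y\in K}\langle T(x),x-y\rangle\ge0 .$$
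Recall that a uniformly continuous map on a bounded convex set is bounded.

**Lemma 3.1** Let $K$ be bounded and $T$ uniformly continuous. Then VIP is almost solvable if and only if $\inf_K g_K=0$.

**Proof.** If $q\in T(x)+N_K(x)$, then $g_K(x)\le\|q\|\operatorname{diam}K$. Conversely, $g_K(x)\le\varepsilon^2$ means that $-T(x)$ is an $\varepsilon^2$-subgradient at $x$ of the indicator function of $K$. The Brøndsted–Rockafellar theorem (Ref. 15) gives $x'\in K$ and $n^*\in N_K(x')$ with $\|x-x'\|\le\varepsilon$ and $\|T(x)+n^*\|\le\varepsilon$. By uniform continuity, $\|T(x')+n^*\|$ tends to $0$ with $\varepsilon$. ■

We pass between a space $L^1(\lambda)$ and the Hilbert space $L^2(\lambda)$ by the Mazur map $\sigma(f)=\operatorname{sgn}(f)|f|^{1/2}$. It is a bijection, and elementary pointwise inequalities give
$$\|\sigma f-\sigma f'\|_2^2\le2\|f-f'\|_1,\qquad \|\sigma^{-1}h-\sigma^{-1}h'\|_1\le(\|h\|_2+\|h'\|_2)\|h-h'\|_2. \tag{1}$$

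Our first tool produces norm limits without compactness. Let $\Delta$ be the set of finitely supported sequences in $[0,1]$, with the supremum metric. Put $\theta(s)=\min\{s,2-s\}$. For $k\ge1$ and positive integers $\mathbf n=(n_1<\dots<n_{2k})$, define the *tent* $a_{\mathbf n}\in\Delta$ by
$$a_{\mathbf n}(i)=\theta\big(\#\{j:n_j\le i\}/k\big).$$
Its maximum is $1$ and its support is $\{n_1,\dots,n_{2k}-1\}$. A sequence of tents *recedes* if the minima of their supports tend to infinity.

**Lemma 3.2** Let $H$ be a Hilbert space. To each uniformly continuous $G:\Delta\to H$ one can assign $\Lambda(G)\in H$ so that:

(i) $G(a_p)\to\Lambda(G)$ in norm for some receding sequence of tents $(a_p)$;

(ii) $\|\Lambda(G)-\Lambda(G')\|\le\sup_{a\in\Delta}\|G(a)-G'(a)\|$;

(iii) for every $e\in H$,
$$\langle\Lambda(G),e\rangle=\lim_{k\to\infty}\ \limsup_{n_1\to\infty}\cdots\limsup_{n_{2k}\to\infty}\ \langle G(a_{\mathbf n}),e\rangle .$$

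**Proof.** Let $\omega$ be the modulus of continuity of $G$. Fix a free ultrafilter on $\mathbb N$, independent of $G$. Write $\operatorname{Lim}_{\mathbf n}$ for the iterated limit along it, taken first in $n_{2k}$ and last in $n_1$. Since $G$ is bounded, $v_k=\operatorname{Lim}_{\mathbf n}G(a_{\mathbf n})$ exists in the weak topology.

If $m_1<n_1<m_2<\dots<m_{2k}<n_{2k}$, then $\|a_{\mathbf m}-a_{\mathbf n}\|\le1/k$, so
$$\|G(a_{\mathbf m})-G(a_{\mathbf n})\|\le\omega(1/k). \tag{2}$$
Square (2), expand, and take limits along the ultrafilter in the order $n_{2k},m_{2k},\dots,n_1,m_1$. The inner product is separately weakly continuous, so $\langle G(a_{\mathbf m}),G(a_{\mathbf n})\rangle$ has the iterated limit $\|v_k\|^2$. Hence
$$\operatorname{Lim}_{\mathbf n}\|G(a_{\mathbf n})-v_k\|^2=\operatorname{Lim}_{\mathbf n}\|G(a_{\mathbf n})\|^2-\|v_k\|^2\le\tfrac12\,\omega(1/k)^2. \tag{3}$$

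If $\mathbf n$ has length $2kl$ and $\mathbf n'=(n_l,n_{2l},\dots,n_{2kl})$, then $\|a_{\mathbf n}-a_{\mathbf n'}\|\le1/k$. Thus $\|v_{kl}-v_k\|\le\omega(1/k)$, and so $\|v_k-v_l\|\le\omega(1/k)+\omega(1/l)$. We define $\Lambda(G)=\lim_k v_k$. Then (i) follows from (3), and (ii) from the weak lower semicontinuity of the norm.

Let $s_k$ be the iterated upper limit in (iii). Clearly $s_k\ge\langle v_k,e\rangle$. By (2),
$$\langle G(a_{\mathbf m}),e\rangle\le\langle G(a_{\mathbf n}),e\rangle+\omega(1/k)\|e\|.$$
Pass to the limit in the same order as before, now using upper limits for the variables $m_j$. This gives $s_k\le\langle v_k,e\rangle+\omega(1/k)\|e\|$, which proves (iii). ■

The second tool is a random perturbation that is small on average but reaches full size infinitely often. Let $\Gamma_k=\{0,1/k,\dots,1\}$. Let $\xi=(\xi_1,\xi_2,\dots)$ have independent coordinates in $\Gamma_k$, with $\Pr(\xi_j=i/k)$ proportional to $4^{-i}$. Then $\mathbb E\xi_j\le1/k$, and almost surely $\xi_j=1$ for infinitely many $j$.

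**Lemma 3.3** Let $f:\Gamma_k^{\mathbb N}\to\ell_2$ be bounded and Borel for the product topology. Assume that $\|f(s)-f(s')\|\le\eta$ whenever $\|s-s'\|_\infty\le1/k$. Then $\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|\le2\eta$.

**Proof.** Consider the Markov chain on $\Gamma_k$ that moves one step up with probability $1/5$ and one step down with probability $4/5$, staying in place when the step is impossible. It is reversible for the law of $\xi_1$.

Let $u$ be a nonconstant eigenfunction with eigenvalue $\lambda$. Put $b_i=2^{-i}\big(u(\frac{i+1}k)-u(\frac ik)\big)$ for $0\le i<k$, and $b_{-1}=b_k=0$. Then $\lambda b_i=\frac25(b_{i-1}+b_{i+1})$ for $0\le i<k$. Choosing $i$ with $|b_i|$ maximal gives $|\lambda|\le4/5$.

Obtain $\xi'$ from $\xi$ by letting all coordinates take one step independently. The transition operator is diagonal in the orthonormal basis formed by finite products of one-coordinate eigenfunctions. Its eigenvalues on the nonconstant products are at most $4/5$. Applying this to each coordinate of $f$ and summing, we get
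$$\eta^2\ge\mathbb E\|f(\xi)-f(\xi')\|^2\ge2\big(1-\tfrac45\big)\,\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^2 .$$
The assertion follows, since $\sqrt{5/2}<2$. ■

Let $Q=[0,1]^{\mathbb N}$ carry the product topology, in which it is compact and metrizable. The next result is the key step. Its map need not be continuous in this topology.

**Proposition 3.1** Let $S:Q\to\ell_1$ be Borel, and uniformly continuous with respect to $\|\cdot\|_\infty$. Then
$$\inf_{z\in Q}\ \sup_{w\in Q}\ \langle S(z),z-w\rangle=0 .$$

**Proof.** Put $\Phi=\sigma\circ S:Q\to\ell_2$. Let $\beta=\sup\|\Phi\|$, and let $\omega$ be the modulus of continuity of $\Phi$ for $\|\cdot\|_\infty$. Fix $k$, and put $\eta=\omega(1/k)$ and $Z=\Gamma_k^{\mathbb N}\subseteq Q$.

*Step 1: a set on which $\Phi$ is nearly continuous.* A Borel map from a Polish space to a separable metric space has a continuous restriction to some dense $G_\delta$ set (Ref. 16, Theorem 8.38). So there are dense open sets $O_1\supseteq O_2\supseteq\cdots$ in $Z$ such that the restriction of $\Phi$ to $W=\bigcap_jO_j$ is continuous.

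We use the familiar block description of comeager sets (cf. Ref. 17). There are $z^0\in Z$ and a partition of $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$ such that every $z\in Z$ agreeing with $z^0$ on $I_j$ lies in $O_j$. Indeed, suppose that $I_1,\dots,I_{j-1}$ are chosen, and list the finitely many words $u$ on their union. Treating these words in turn, extend one nonempty word $v$ so that the cylinder determined by $uv$ lies in $O_j$. The final $v$ defines $I_j$ and $z^0$ on $I_j$.

Let $Q_0$ be the set of $z\in Q$ that agree with $z^0$ on infinitely many $I_j$. Then $Q_0\cap Z\subseteq W$. We claim that
$$z^p,z\in Q_0,\quad z^p\to z\quad\Longrightarrow\quad\limsup_p\|\Phi(z^p)-\Phi(z)\|\le2\eta. \tag{4}$$
Let $\bar z_i$ be a point of $\Gamma_k$ nearest to $z_i$. Put $\bar z^p_i=\bar z_i$ if $|z_i^p-\bar z_i|<1/k$, and otherwise let $\bar z_i^p$ be a point of $\Gamma_k$ nearest to $z_i^p$. These roundings do not change coordinates that already lie in $\Gamma_k$, so $\bar z,\bar z^p\in Q_0\cap Z$. For each $i$ we have $\bar z_i^p=\bar z_i$ for large $p$. Hence $\Phi(\bar z^p)\to\Phi(\bar z)$. Each rounding changes $\Phi$ by at most $\eta$, and (4) follows.

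*Step 2: averaging.* For $y\in Q$ define $z(y,\xi)\in Q$ and $F(y)\in\ell_2$ by
$$z(y,\xi)_i=(1-\xi_j)y_i+\xi_jz_i^0\quad(i\in I_j),\qquad F(y)=\mathbb E\,\Phi(z(y,\xi)).$$
The map $\xi\mapsto z(y,\xi)$ is nonexpansive for $\|\cdot\|_\infty$. By Lemma 3.3,
$$\mathbb E\|\Phi(z(y,\xi))-F(y)\|\le2\eta\qquad\forall y\in Q. \tag{5}$$

Almost surely $\xi_j=1$ for infinitely many $j$, and then $z(y,\xi)\in Q_0$ for every $y$. Thus (4) and Fatou's lemma for bounded functions give
$$\limsup_{y'\to y}\|F(y')-F(y)\|\le2\eta .$$
So each $y$ has an open neighborhood on which $\|F-F(y)\|\le2\eta+1/k$. Using a partition of unity subordinate to a finite subcover, we obtain a continuous map $F_1:Q\to\ell_2$ with
$$\|F_1\|\le\beta,\qquad\|F_1-F\|\le2\eta+1/k\quad\text{on }Q. \tag{6}$$

*Step 3: solving the averaged problem.* The map $S_1=\sigma^{-1}\circ F_1:Q\to\ell_1$ is continuous, and $\|S_1\|_1\le\beta^2$. The function $\langle S_1(y),y-w\rangle$ is continuous in $y$, affine in $w$, and zero for $w=y$. Ky Fan's minimax inequality (Ref. 18) gives $y\in Q$ with $\langle S_1(y),y-w\rangle\le0$ for all $w\in Q$. For $z=z(y,\xi)$ we get, using (1),
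$$\begin{aligned}\sup_{w\in Q}\langle S(z),z-w\rangle&\le\|S(z)-S_1(y)\|_1+\langle S_1(y),z-y\rangle\\&\le2\beta\,\|\Phi(z)-F_1(y)\|+\sum_j\xi_j\sum_{i\in I_j}|S_1(y)_i| .\end{aligned}$$
By (5) and (6), the last expression has expectation at most $2\beta(4\eta+1/k)+\beta^2/k$. This tends to $0$ as $k\to\infty$. ■

From now on $\Omega$ is a locally compact Hausdorff space, $M(\Omega)=C_0(\Omega)^*$ is the space of finite signed Radon measures, and
$$P=\{x\in C_0(\Omega):0\le x\le1\}.$$
A measure is *purely atomic* if it is concentrated on a countable set.

We need a way of mixing arbitrarily many elements of $P$ with a fixed Lipschitz constant. Given a sequence $f=(f_n)$ in $P$ and $a\in\Delta$, define pointwise
$$C_n(x)=\operatorname{median}\{x,\ f_n-1+a(n),\ f_n+1-a(n)\}.$$
The function $C_n(x)$ lies between $x$ and $f_n$, so $C_n$ maps $P$ into $P$. It is the identity of $P$ if $a(n)=0$, and it has the constant value $f_n$ if $a(n)=1$. Put
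$$\operatorname{mix}(f,a)=C_1\circ\dots\circ C_N(0),$$
where $N$ is any integer beyond the support of $a$. This operation has three properties.

**(M1)** $\|\operatorname{mix}(f,a)-\operatorname{mix}(f',a')\|\le\sup_n\|f_n-f'_n\|+\|a-a'\|$. This follows by induction, because the median is nonexpansive for the maximum norm of $\mathbb R^3$.

**(M2)** If $a$ is a tent, then $\operatorname{mix}(f,a)$ lies pointwise between the minimum and the maximum of the $f_n$, $n\in\operatorname{supp}a$. This holds because $a$ takes the value $1$.

**(M3)** $\operatorname{mix}(f,a)$ depends only on $a$ and on the $f_n$ with $n\in\operatorname{supp}a$, and it belongs to the closed subalgebra that they generate. Indeed, $C_n(x)=f_n+c\circ(x-f_n)$ for a continuous function $c$ with $c(0)=0$.

**Theorem 3.1** Let $T:P\to M(\Omega)$ be uniformly continuous. Then VIP is almost solvable on $P$ in each of the following cases:

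(a) every value of $T$ is purely atomic;

(b) $T$ is quasimonotone.

**Proof.** By Lemma 3.1 it suffices to show that $\inf_Pg_P=0$.

(a) For finite $\Omega$ this follows from Brouwer's theorem, so let $\Omega$ be infinite. For each finite $E\subseteq\Omega$ fix functions $\varphi_{E,t}\in P$, $t\in E$, with disjoint supports and $\varphi_{E,t}(t)=1$.

Start with a countably infinite set $D_0\subseteq\Omega$. Given $D_m$, let $A_m$ be the closed subalgebra generated by all $\varphi_{E,t}$ with $E\subseteq D_m$. It is separable, so $T(P\cap A_m)$ is a separable set of purely atomic measures. All of them are therefore concentrated on one countable set $D_{m+1}\supseteq D_m$. Write $D=\bigcup_mD_m=\{t_1,t_2,\dots\}$, and identify the measures concentrated on $D$ with $\ell_1$.

With $E_n=\{t_1,\dots,t_n\}$, define for $z\in Q$ and $a\in\Delta$
$$f_n^z=\sum_{i\le n}z_i\,\varphi_{E_n,t_i}\in P,\qquad x(z,a)=\operatorname{mix}(f^z,a).$$
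By (M3), $x(z,a)$ lies in some $A_m$, so $T(x(z,a))\in\ell_1$. Put
$$G_z(a)=\sigma\big(T(x(z,a))\big)\in\ell_2,\qquad S(z)=\sigma^{-1}\big(\Lambda(G_z)\big).$$
By (M1) and (1), $G_z(a)$ is jointly uniformly continuous in $(z,a)$ for the supremum metrics. So $S$ is well defined, and it is uniformly continuous for $\|\cdot\|_\infty$ by Lemma 3.2(ii). For fixed $a$, the map $z\mapsto G_z(a)$ depends on finitely many coordinates and is thus continuous on $Q$. By Lemma 3.2(iii), each coordinate of $\Lambda(G_z)$ is a Borel function of $z$. Hence $S$ is Borel.

Given $\varepsilon>0$, Proposition 3.1 provides $z\in Q$ with $\langle S(z),z-w\rangle\le\varepsilon$ for all $w\in Q$. By Lemma 3.2(i) there are receding tents $a_p$ such that $x_p=x(z,a_p)$ satisfies $T(x_p)\to S(z)$ in $\ell_1$. Since $f_n^z(t_i)=z_i$ for $n\ge i$, (M2) shows that, for each $i$, $x_p(t_i)=z_i$ for large $p$. Elements of $P$ restrict on $D$ to elements of $Q$, so
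$$g_P(x_p)\le\|T(x_p)-S(z)\|_1+\sum_iS(z)_i\,\big(x_p(t_i)-z_i\big)+\varepsilon\ \longrightarrow\ \varepsilon .$$
This proves (a).

(b) Suppose that $g_P>\delta>0$ on $P$. For each $x\in P$ choose $w(x)\in P$ with $\langle T(x),x-w(x)\rangle>\delta$.

We first argue as in Ref. 3. Assume that $x$ lies in the convex hull of $y_1,\dots,y_m\in P$ and that $\langle T(y_i),x-y_i\rangle>0$ for all $i$. For $y\in P$ and small $t>0$, the point $x_t=x+t(y-x)$ satisfies the same strict inequalities. Quasimonotonicity gives $\langle T(x_t),x_t-y_i\rangle\ge0$ for all $i$, hence $\langle T(x_t),y-x\rangle\ge0$. Letting $t\to0$ we get $g_P(x)=0$, which is excluded.

Let $\bar P$ be the weak* closure of $P$ in the bidual. We have just shown that the weak* compact sets $\{z\in\bar P:\langle T(y),y-z\rangle\ge0\}$, $y\in P$, have the KKM property. By the Ky Fan lemma there is $z\in\bar P$ with
$$\langle T(y),y-z\rangle\ge0\qquad\forall y\in P. \tag{7}$$

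For a positive $\mu\in M(\Omega)$, the restriction of $z$ to $L^1(\mu)$ is represented by a function $z_\mu$ with $0\le z_\mu\le1$. Put $\rho_\mu(x)=\int|x-z_\mu|\,d\mu$. Then $\inf_P\rho_\mu=0$ by Lusin's theorem. If $\mu\le\mu'$, then $z_\mu=z_{\mu'}$ $\mu$-almost everywhere, so $\rho_\mu\le\rho_{\mu'}$. Also, $|\langle\nu,x-z\rangle|\le\rho_\mu(x)$ whenever $|\nu|\le\mu$.

We construct $f=(f_n)$ in $P$ inductively, starting from $f_1=0$ and writing $x_a=\operatorname{mix}(f,a)$. Once $f_1,\dots,f_n$ are chosen, $x_a$ is defined for the finitely many tents supported in $\{1,\dots,n\}$. Let $\mu_n$ be the sum of the absolute values of the measures
$$T\big((1-t)x_a+t\,w(x_b)\big), \tag{8}$$
where $a,b$ run over these tents and $t\in\{0,1,1/2,\dots,1/n\}$. Choose $f_{n+1}\in P$ with $\rho_{\mu_n}(f_{n+1})\le2^{-n-1}$.

The measures $\mu_n$ increase. By (M2), a tent $a$ supported beyond $n$ satisfies
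$$\rho_{\mu_n}(x_a)\le\sum_{i\in\operatorname{supp}a}\rho_{\mu_n}(f_i)\le\sum_{i\in\operatorname{supp}a}2^{-i}.$$
Let $\mathcal M$ be the norm closure of the set of all measures (8) occurring in the construction. It follows that
$$\langle\nu,x_{a_p}-z\rangle\to0\quad\text{for all }\nu\in\mathcal M\text{ and all receding sequences of tents }(a_p). \tag{9}$$

By Kakutani's representation theorem $M(\Omega)$ is a space $L^1(\lambda)$, so $\sigma$ is available. Let $v=\sigma^{-1}\Lambda\big(a\mapsto\sigma T(x_a)\big)$. There are receding tents $b_p$ with $T(x_{b_p})\to v$. Thus $v\in\mathcal M$, and (9) gives
$$\langle v,z-w(x_{b_p})\rangle=\langle T(x_{b_p}),x_{b_p}-w(x_{b_p})\rangle+o(1)\ge\delta+o(1).$$
Fix a tent $b$ such that $w=w(x_b)$ satisfies $\langle v,z-w\rangle>0$.

For $t\in\{1,1/2,\dots\}$ let $v_t=\sigma^{-1}\Lambda\big(a\mapsto\sigma T((1-t)x_a+tw)\big)$. By Lemma 3.2(ii), $v_t\to v$ as $t\to0$. For fixed $t$, choose receding tents $a_p$ such that $y_p=(1-t)x_{a_p}+tw$ satisfies $T(y_p)\to v_t$. Then $v_t\in\mathcal M$, and by (7) and (9),
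$$0\le\langle T(y_p),y_p-z\rangle\longrightarrow t\,\langle v_t,w-z\rangle .$$
Dividing by $t$ and letting $t\to0$ gives $\langle v,w-z\rangle\ge0$, a contradiction. ■

For the converse statements we transfer Theorem 2.2 to maps into the dual.

**Lemma 3.4** Let $K$ be bounded and let $(\psi_n)$ be a bounded sequence in $X^*$. Assume that $\sum_n\langle\psi_n,x\rangle^2\le1$ for all $x\in K$ and that $\sup_{x\in K}|\langle\psi_n,x\rangle|$ does not tend to $0$. Then there is a Lipschitz map $T:K\to X^*$ with $\inf_Kg_K>0$.

**Proof.** The map $Ux=(\langle\psi_n,x\rangle)_n$ is affine and Lipschitz from $K$ to $c_0$. The closure $C$ of $U(K)$ in $c_0$ is convex and lies in the unit ball of $\ell_2$. It is not compact, since its coordinates do not tend to $0$ uniformly. Theorem 2.2 gives $\delta>0$ and a Lipschitz map $f:C\to C$ such that $u(x)=Ux-f(Ux)$ satisfies $\|u(x)\|_\infty\ge2\delta$. Define
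$$d_n(x)=\operatorname{sgn}(u_n(x))\,\big(|u_n(x)|-\delta\big)^+,\qquad T(x)=\sum_nd_n(x)\psi_n .$$
As $\|u(x)\|_2\le2$, at most $4/\delta^2$ of the numbers $d_n(x)$ are nonzero. Hence $\|d(x)-d(x')\|_1\le8\delta^{-2}\|u(x)-u(x')\|_\infty$, and $T$ is Lipschitz. Finally,
$$g_K(x)=\sup_{h\in C}\langle d(x),Ux-h\rangle\ge\langle d(x),u(x)\rangle\ge2\delta^2 .\qquad■$$

We will apply the lemma as follows. An atomless Radon probability measure $\mu$ on $\Omega$ admits an orthonormal sequence $(h_n)$ in $L^2(\mu)$ with values $\pm1$ and mean zero. Bessel's inequality and Lusin's theorem give
$$\sum_n\Big(\int xh_n\,d\mu\Big)^2\le1\quad(x\in P),\qquad\sup_{x\in P}\int xh_n\,d\mu=\tfrac12 . \tag{10}$$

Suppose that $K=l+j(P)$, where $l\in X$ and $j:C_0(\Omega)\to X$ is bounded and linear. Then
$$T'(x)=j^*T(l+jx),\qquad x\in P, \tag{11}$$
inherits uniform continuity and quasimonotonicity from $T$, and its gap at $x$ equals $g_K(l+jx)$.

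We use standard facts on Banach lattices (Ref. 19). The atoms of the dual lattice $X^*$ are the nonzero lattice homomorphisms $X\to\mathbb R$. The lattice $X^*$ is *atomic* if every nonzero positive functional dominates an atom. Equivalently, every positive functional is the supremum of an increasing net of finite sums of atoms.

**Theorem 3.2** For a Banach lattice $X$ the following are equivalent:

(i) $X^*$ is atomic;

(ii) VIP is almost solvable for every order interval $K\subseteq X$ and every uniformly continuous $T:K\to X^*$;

(iii) the same holds for every order interval and every Lipschitz map.

If $T$ is uniformly continuous and quasimonotone, VIP is almost solvable on an order interval of any Banach lattice.

**Proof.** By translation it suffices to consider $K=[0,u]$ with $u>0$. By Kakutani's theorem there are a compact space $\Omega$ and a lattice isomorphism $j$ of $C(\Omega)$ onto the ideal generated by $u$, with $j1=u$. It is bounded as a map into $X$, and $j(P)=K$. The last assertion now follows from (11), Theorem 3.1(b) and Lemma 3.1.

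(i) ⇒ (ii). If $\psi$ is an atom, then $j^*\psi$ is a real lattice homomorphism on $C(\Omega)$, hence a multiple of a Dirac measure. Let $\phi\ge0$, and let $\phi_\alpha\uparrow\phi$ be finite sums of atoms. Then $\|j^*(\phi-\phi_\alpha)\|=\langle\phi-\phi_\alpha,u\rangle\to0$. So all measures in $j^*(X^*)$ are purely atomic, and Theorem 3.1(a) applies to (11).

(ii) ⇒ (iii) is obvious.

(iii) ⇒ (i). Suppose that $\phi>0$ dominates no atom. Choose $u>0$ with $\langle\phi,u\rangle=1$, and put $\mu=j^*\phi$. If $\mu(\{t\})=c>0$, define
$$\psi(x)=c\,\sup_n\ \big(j^{-1}(x\wedge nu)\big)(t),\qquad x\ge0 .$$
Then $0\le\psi(x)\le\langle\phi,x\rangle$, $\psi(u)=c$ and $\psi(x\wedge y)=\min\{\psi(x),\psi(y)\}$. Moreover $\psi$ is additive, because
$$(x+y)\wedge nu\le x\wedge nu+y\wedge nu\le(x+y)\wedge2nu .$$
Thus $\psi$ extends to an atom dominated by $\phi$, which is impossible. So $\mu$ is an atomless probability measure.

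Take $(h_n)$ as in (10). Since $|\int xh_n\,d\mu|\le\langle\phi,|jx|\rangle\le\|\phi\|\,\|jx\|$, the functionals $jx\mapsto\int xh_n\,d\mu$ extend to $\psi_n\in X^*$ with $\|\psi_n\|\le\|\phi\|$. By Lemmas 3.4 and 3.1, (iii) fails on $[0,u]$. ■

We turn to unbounded problems. Recall that $\Omega$ is *scattered* if every nonempty subset has a relatively isolated point. This holds if and only if every element of $M(\Omega)$ is purely atomic (Ref. 20, applied to the one-point compactification).

**Theorem 3.3** Let $K$ be the positive cone of $C_0(\Omega)$ and let $\hat x\in C_0(\Omega)$. For $T:K\to M(\Omega)$ consider the statement

(A) CP is almost solvable, or $T$ has almost exceptional families with respect to $\hat x$.

If $T$ is uniformly continuous on bounded sets and either has purely atomic values or is quasimonotone, then (A) holds. Moreover, the following are equivalent:

(i) $\Omega$ is scattered;

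(ii) (A) holds for every $T$ that is uniformly continuous on bounded sets;

(iii) (A) holds for every bounded Lipschitz $T$.

**Proof.** Let $r>r_0=\|\hat x^-\|$. Put $l=(\hat x-r)^+$ and $h=\min\{\hat x+r,2r\}$. Then $r-r_0\le h\le2r$ and $K_r=l+hP$. Multiplication by $h$ preserves purely atomic measures. So, under either assumption on $T$, (11) and Theorem 3.1 show that VIP is almost solvable on $K_r$.

We now follow the proof of Theorem 2.1 in Ref. 2, keeping track of the errors. If CP is not almost solvable, then
$$c_r=\inf_{x\in K_r}\operatorname{dist}\big(0,T(x)+N_K(x)\big)>0 .$$
Given $\varepsilon_r>0$, choose $x_r\in K_r$ and $q_r\in T(x_r)+N_{K_r}(x_r)$ with
$$\|q_r\|\le\min\{c_r/2,\ \varepsilon_r,\ \varepsilon_rc_r/2\}.$$
Since $K$ meets the interior of $\bar B(\hat x,r)$, the sum rule for normal cones gives a normal $y_r^*$ to this ball at $x_r$ with $q_r-y_r^*\in T(x_r)+N_K(x_r)$. Thus $\|q_r-y_r^*\|\ge c_r$, and so $\|y_r^*\|\ge c_r/2$. In particular $\|x_r-\hat x\|=r$ and $y_r^*\in L(x_r)$. The conditions of Definition 3.2 hold.

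This proves the first assertion, and with it (i) ⇒ (ii). Clearly (ii) ⇒ (iii).

Suppose that $\Omega$ is not scattered. Then it carries an atomless Radon probability measure $\mu$. By (10) and Lemma 3.4 with $\psi_n=h_n\mu$, there is a Lipschitz map $T_0:P\to M(\Omega)$ whose gap exceeds some $\delta>0$ everywhere. The map $T(x)=T_0(x\wedge1)$ is bounded and Lipschitz on $K$.

Let $r\ge\|\hat x\|+1$ and $x\in K_r$. Choose $w\in P$ with $\langle T(x),x\wedge1-w\rangle>\delta$, and put $x'=x-x\wedge1+w$. Then
$$\hat x-r\le0\le x'\le\max\{x,1\}\le\hat x+r,$$
so $x'\in K_r$. Also $\|x-x'\|\le1$. Therefore every $q\in T(x)+N_{K_r}(x)$ satisfies
$$\|q\|\ge\langle q,x-x'\rangle>\delta .$$
Now $N_K(x)\subseteq N_{K_r}(x)$, and $L(x)+N_K(x)\subseteq N_{K_r}(x)$ when $r=\|x-\hat x\|$. So CP is not almost solvable, and Definition 3.2 fails for $\varepsilon_r=\delta$. ■

## 4 Applications

As with the classical alternative, a coercivity condition excludes the exceptional case. Here the test points need only form a bounded set.

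**Corollary 4.1** Let $K$ be the positive cone of $C_0(\Omega)$ and let $T:K\to M(\Omega)$ be uniformly continuous on bounded sets. Assume that $T$ is quasimonotone or has purely atomic values; the latter is automatic if $\Omega$ is scattered. Suppose that there is $\rho>0$ such that, for each $x\in K$ with $\|x\|>\rho$, some $y\in K$ with $\|y\|\le\rho$ satisfies $\langle T(x),x-y\rangle\ge0$. Then CP is almost solvable.

**Proof.** Otherwise apply Theorem 3.3 with $\hat x=0$ and $\varepsilon_r=1/4$. Take $r$ with $\|x_r\|\ge2\rho$, and the corresponding $y$. Since $\langle y_r^*,x_r\rangle=\|y_r^*\|\,\|x_r\|$, we have
$$\|y_r^*\|(\|x_r\|-\rho)\le\langle q_r,x_r-y\rangle\le\tfrac14\|y_r^*\|(\|x_r\|+\rho).$$
Hence $3\|x_r\|\le5\rho$, a contradiction. ■

Since $\ell_\infty=C(\beta\mathbb N)$, the corollary covers every map $T:\ell_\infty^+\to\ell_1$ that is uniformly continuous on bounded sets and satisfies the coercivity condition. For each $\varepsilon>0$ we obtain $x\ge0$ with
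$$\sum_iT_i(x)^-\le\varepsilon,\qquad\sum_ix_i\,|T_i(x)|\le\varepsilon .$$
If $x$ lists the prices in countably many markets and $T(x)$ is the excess supply, this is an approximate equilibrium whose error is summed over all markets. No uniform bound on the tails of $T(x)$ is assumed.

Uniform continuity does not conceal such a bound. The map $x\mapsto\sum_n(\frac12-\|x-e_n\|)^+e_n$ is Lipschitz from $\ell_\infty$ to $\ell_1$, and its values at the unit vectors $e_n$ have no convergent subsequence.

The second application is a Poincaré–Miranda theorem for infinitely many equations.

**Corollary 4.2** Let $P=\{x\in c_0:0\le x\le1\}$ and $1\le p<\infty$. Let $V:P\to\ell_p$ be uniformly continuous, with $V_i(x)\le0$ whenever $x_i=0$ and $V_i(x)\ge0$ whenever $x_i=1$. Then $\inf_{x\in P}\|V(x)\|_p=0$.

**Proof.** Put $T_i(x)=\operatorname{sgn}(V_i(x))|V_i(x)|^p$. The Mazur map from $\ell_p$ to $\ell_1$ is Lipschitz on bounded sets, so $T:P\to\ell_1$ is uniformly continuous. Theorem 3.1(a) gives $x\in P$ and $n^*\in N_P(x)$ with $\|T(x)+n^*\|_1$ arbitrarily small.

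We have $n_i^*=0$ if $0<x_i<1$, $n_i^*\le0$ if $x_i=0$, and $n_i^*\ge0$ if $x_i=1$. Thus $n_i^*$ and $T_i(x)$ never have opposite signs, and
$$\|V(x)\|_p^p=\|T(x)\|_1\le\|T(x)+n^*\|_1 .\qquad■$$

The corollary fails for $p=\infty$: take $V(x)=x-f(x)$ with $f:P\to P$ as in Theorem 2.2.

We close with three examples that mark the limits of Theorem 3.3. In each, $K$ is the positive cone and $\hat x=0$.

**Example 4.1** The exact alternative fails. In $c_0$ let $T(x)=-(2^{-i})_i$ for all $x$. Since $T(x)\notin K^*$, CP has no solution. An element of norm $r>0$ of an exceptional family would maximize $\sum_i2^{-i}x_i$ on $K_r$, and this supremum is not attained.

**Example 4.2** Uniform continuity cannot be replaced by continuity and boundedness. In $c_0$ put
$$u_i(x)=\min\{1,(2-4x_i)^+\},\qquad T_i(x)=-u_i(x)\prod_{j<i}(1-u_j(x)).$$
Near any point some $u_i$ is identically $1$. So $T$ is locally Lipschitz and $\|T(x)\|_1=1$. Let $r\ge1$, $x\in K_r$ and $n^*\in N_{K_r}(x)$. If $T_i(x)\ne0$, then $x_i<1/2$ and hence $n_i^*\le0$. Therefore $\|T(x)+n^*\|_1\ge1$, and (A) fails.

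**Example 4.3** The quasimonotone case does not extend to the positive cone of $\ell_1$. Using Gossez's operator (Ref. 7), put
$$T_i(x)=\sum_{j>i}x_j-\sum_{j<i}x_j-1 .$$
This map is affine, continuous and monotone. For $x\ge0$ with $\|x\|=s$ we have $\langle T(x),x\rangle=-s$ and $T_i(x)\to-s-1$. Hence $g_{K_r}(x)\ge r(s+1)-s\ge r$ for $r\ge1$ and $x\in K_r$. Since $\operatorname{diam}K_r\le2r$, every element of $T(x)+N_{K_r}(x)$ has norm at least $1/2$, and (A) fails.
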